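\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newcommand{\val}[1]{[\![{#1}]\!]}
\newcommand{\nc}{\mathrel{\mid\!\sim}}
\newcommand{\nnc}{\mathrel{\mid\!\not\sim}}
\newcommand{\Lang}{\mathcal{L}}
\newcommand{\CC}{\mathbf{CC}}
\newcommand{\CCL}{\mathbf{CCL}}
\newcommand{\CP}{\mathbf{CP}}
\newcommand{\CR}{\mathbf{CR}}
\newcommand{\cl}{\operatorname{cl}}

\begin{document}
\title{Preferential and Rational Reasoning on Concepts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Ding, Manoorkar, Switrayni and Wang proved representation theorems for cumulative and loop-cumulative reasoning over the non-distributive logic of formal concepts. We extend them to preferential reasoning and to a negation-free form of rational reasoning. Over any strict background theory, each relation of the four systems is defined by a preference on the objects of one formal context. Ranked and even linear preferences define exactly the loop-cumulative relations. The two stronger systems are characterized by conditions that tie the preference to the concept lattice. We also determine the complexity of entailment from finitely many strict and defeasible premises. It is \textsc{PTime}-complete for the cumulative, loop-cumulative and rational systems. For the preferential system it is \textsc{PSpace}-complete, and \textsc{PTime}-complete if there are no strict premises.
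\keywords{Non-monotonic reasoning \and Formal concept analysis \and Rational monotonicity \and Representation theorem \and Complexity}
\end{abstract}

\section{Introduction}

Formal Concept Analysis (FCA) \cite{GW} organizes a table of objects and features into a lattice of concepts. The logic of these lattices has no negation and no distributive law. In particular, the join of two concepts may contain objects that belong to neither. Statements with exceptions, such as `typical birds fly', call for a defeasible consequence relation $\nc$ on top of this logic. Over classical logic such relations form the KLM hierarchy of cumulative, loop-cumulative, preferential \cite{KLM} and rational \cite{LM} relations, and each level has a representation theorem.

Ding, Manoorkar, Switrayni and Wang \cite{DMSW} carried the first two levels over to concepts. They showed that their systems $\CC$ and $\CCL$ are represented by conceptual preferential models and by ordered such models, whose states are labelled by pointed models over possibly different contexts. The rule (Or), which defines the third level, fails in these models. They left ranked models, Rational Monotonicity, and the interaction of typical objects with typical features for future work. A KLM-style framework for concepts is also proposed in \cite{LMPT}.

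Preferences on the objects of a single context were studied by Carr et al.~\cite{CLMR}, for conjunctions of attributes and without (Or). Preferential and rational relations are represented by such contexts in \cite{CLMO}. There, disjunction and negation are union and complement of sets of objects, so formulas need not denote concepts and the classical theorems apply. In team logics, where (Or) also fails, conditions that restore it are given in \cite{SMK}, and cumulative relations are represented in \cite{KMS}.

In this paper, we represent all four levels while keeping $\vee$ as the join of concepts. Let $\CP$ be $\CC$ with (Or), and let $\CR$ be $\CP$ with two negation-free forms of Rational Monotonicity. Call a preference \emph{compatible} if adding to an extent all objects less typical than some of its members gives an extent again. Call a compatible ranking \emph{rational} if the same holds with `at most as typical as'. Theorems~\ref{thm:rep} and~\ref{thm:complexity} are summarized below. The last two columns concern finite sets of premises, and every entry there is a completeness result.

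\begin{center}\small
\begin{tabular}{|l|l|l|l|}
\hline
System & Preference on one context & Entailment & No strict premises\\
\hline
$\CC$ & smooth & \textsc{PTime} & \textsc{PTime}\\
$\CCL$ & smooth and ordered, ranked or linear & \textsc{PTime} & \textsc{PTime}\\
$\CP$ & smooth and compatible & \textsc{PSpace} & \textsc{PTime}\\
$\CR$ & smooth and rational & \textsc{PTime} & \textsc{PTime}\\
\hline
\end{tabular}
\end{center}

The first two representation results refine those of \cite{DMSW} and use the same canonical preference, which goes back to \cite{KLM}. The main contribution lies in the last two rows. Classically, preferential and rational relations give the same entailment relation, which is co\textsc{NP}-complete \cite{LM}. On concepts the two entailment relations differ.

\smallskip\noindent\textit{Structure of the paper.}
Section~\ref{sec:prelim} fixes the logic and the four systems. Section~\ref{sec:rep} proves the representation theorem and extends it to typical features. Section~\ref{sec:ent} treats entailment. Section~\ref{sec:ex} gives separating examples, and Section~\ref{sec:concl} lists open questions.

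\section{Preliminaries}\label{sec:prelim}

\subsection{Formal Concepts and Lattice-based Logic}

A \emph{formal context} is a triple $\mathbb P=(A,X,I)$ with $I\subseteq A\times X$. The elements of $A$ are \emph{objects} and those of $X$ are \emph{features}. An \emph{extent} is an intersection of sets of the form $\{a\mid aIx\}$ with $x\in X$, the empty intersection being $A$. Its \emph{intent} is the set of features shared by its objects. The extents form a complete lattice, the \emph{concept lattice}. Meet is intersection, and the join of two extents is the least extent containing both.

The language $\Lang$ is built from countably many variables with $\bot,\top,\wedge,\vee$. A valuation $V$ assigns extents to variables and extends to a homomorphism $\phi\mapsto\val\phi$ into the concept lattice. A \emph{theory} $T$ is a set of \emph{strict} sequents $\alpha\vdash\beta$. We write $\phi\vdash_T\psi$ if $h(\phi)\le h(\psi)$ for every homomorphism $h$ from $\Lang$ to a bounded lattice such that $h(\alpha)\le h(\beta)$ for all $\alpha\vdash\beta$ in $T$. Thus $\vdash_\emptyset$ is the base logic of \cite{DMSW}. The pair $(\mathbb P,V)$ is a \emph{model of $T$} if $\phi\vdash_T\psi$ implies $\val\phi\subseteq\val\psi$. It is \emph{exact for $T$} if the converse holds too.

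Section~\ref{sec:ent} uses two known facts.
\begin{description}
\item[(F1)] Given a finite $T$ and $\phi,\psi$, one can decide $\phi\vdash_T\psi$ in polynomial time \cite{Cos}. (The constants are treated as generators lying below and above all others.)
\item[(F2)] $\phi\vdash_\emptyset\psi$ holds iff $\phi\vdash\psi$ is derivable from the axioms $p\vdash p$, $\bot\vdash\chi$ and $\chi\vdash\top$ by the following rules (\cite{Whi}; see \cite{CS} for the version with constants):
\[
\frac{\theta_i\vdash\chi}{\theta_1\wedge\theta_2\vdash\chi}\qquad
\frac{\theta\vdash\chi_1\quad\theta\vdash\chi_2}{\theta\vdash\chi_1\wedge\chi_2}\qquad
\frac{\theta\vdash\chi_i}{\theta\vdash\chi_1\vee\chi_2}\qquad
\frac{\theta_1\vdash\chi\quad\theta_2\vdash\chi}{\theta_1\vee\theta_2\vdash\chi}.
\]
\end{description}

\subsection{KLM Systems for Concepts}

A relation $\nc$ on $\Lang$ is a \emph{$\CC$-relation over $T$} if it is reflexive and closed under the rules
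\[
\frac{\phi\nc\psi\quad\psi\vdash_T\chi}{\phi\nc\chi}\ \text{(RW)}\qquad
\frac{\phi\nc\psi\quad\phi\nc\chi}{\phi\nc\psi\wedge\chi}\ \text{(And)}\qquad
\frac{\phi\sim\psi\quad\phi\nc\chi}{\psi\nc\chi}\ \text{(Eq)},
\]
where $\phi\sim\psi$ means that $\phi\nc\psi$ and $\psi\nc\phi$. By (Eq), $\sim$ is an equivalence relation. The definition in \cite{DMSW} has Left Logical Equivalence, Cautious Monotonicity and Cut in place of (And) and (Eq). The two definitions agree. The derivations of (And) and (Eq) in \cite{KLM} use only $\wedge$. Conversely, our rules make $\vdash_T$-equivalent formulas $\sim$-equivalent, and they give $\phi\sim\phi\wedge\psi$ whenever $\phi\nc\psi$, so (Eq) yields the three rules.

The system $\CCL$ adds (Loop) to $\CC$, and the system $\CP$ adds (Or) to $\CC$:
\[
\frac{\phi_0\nc\phi_1\quad\cdots\quad\phi_{n-1}\nc\phi_n\quad\phi_n\nc\phi_0}{\phi_0\nc\phi_n}\ \text{(Loop)}\qquad
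\frac{\phi\nc\chi\quad\psi\nc\chi}{\phi\vee\psi\nc\chi}\ \text{(Or)}.
\]
Applied to all rotations of a cycle, (Loop) makes its members equivalent. From (RW) and (Or) we get
\begin{equation}\label{eq:or}
\phi\nc\chi\ \text{ and }\ \psi\nc\chi'\quad\text{imply}\quad\phi\vee\psi\nc\chi\vee\chi'.
\end{equation}

Rational Monotonicity infers $\alpha\wedge\beta\nc\chi$ from $\alpha\nc\chi$ and $\alpha\nnc\neg\beta$, so it cannot be stated in $\Lang$. We define $\CR$ as $\CP$ together with
\begin{gather*}
\frac{\phi\vee\psi\nnc\psi\qquad\phi\vee\psi\nc\chi}{\phi\nc\chi}\ \text{(RM1)}\\[1ex]
\frac{\phi\vee\theta\nnc\theta\qquad\theta\vee\psi\nnc\psi\qquad\phi\vee\psi\nc\chi}{\phi\nc\chi}\ \text{(RM2)}.
\end{gather*}
The premise $\phi\vee\psi\nnc\psi$ is evidence that $\phi$ is no more exceptional than $\psi$. The rules say that $\phi$ inherits the defaults of $\phi\vee\psi$ given one, or two consecutive, pieces of such evidence. Over classical logic this gives exactly the rational relations of \cite{LM}. Indeed, both rules hold in classical ranked models, and (RM1) with $\phi=\alpha\wedge\beta$ and $\psi=\alpha\wedge\neg\beta$ yields Rational Monotonicity. On concepts, (RM2) is not redundant (Example~\ref{ex:rm2}).

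\section{Representation on a Single Formal Context}\label{sec:rep}

In this section, we define our models, prove soundness, and then characterize the four systems. We fix an arbitrary theory $T$.

\subsection{Context Models}

Let $\prec$ be a relation on a set $A$, and let $B\subseteq A$. We write $a\preceq b$ if $a\prec b$ or $a=b$. The set $\min B$ consists of all $b\in B$ such that no $a\in B$ has $a\prec b$. The set $B$ is \emph{smooth} if for each $b\in B$ there is $a\in\min B$ with $a\preceq b$. A \emph{minimum} of $B$ is an $a\in B$ with $a\preceq b$ for all $b\in B$.

\begin{definition}
A \emph{context model} is a triple $(\mathbb P,V,\prec)$, where $\prec$ is an asymmetric relation on the non-empty set $A$ of objects and every $\val\phi$ is smooth. It \emph{defines} the relation given by $\phi\nc\psi$ iff $\min\val\phi\subseteq\val\psi$. It is \emph{ordered} (resp.\ \emph{linear}) if $\prec$ is a strict partial (resp.\ linear) order. It is \emph{ranked} if there is a map $\rho$ from $A$ to a chain such that $a\prec b$ iff $\rho(a)<\rho(b)$.
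\end{definition}

A context model is a conceptual preferential model in the sense of \cite{DMSW}: the states are the objects, and $a$ is labelled by $(\mathbb P,V,a)$.

\begin{definition}
A context model is \emph{compatible} if, for every extent $B$, the set
\[B^{\prec}=B\cup\{a\mid b\prec a\text{ for some }b\in B\}\]
is an extent. It is \emph{rational} if it is ranked and compatible and, for every extent $B$, the set
\[B^{\rho}=\{a\mid\rho(b)\le\rho(a)\text{ for some }b\in B\}\]
is an extent.
\end{definition}

Both closure conditions are automatic when every set of objects is an extent, which is why the classical theory does not need them. In a ranked model, let $\rho(\phi)$ be the least rank of an object of $\val\phi$, which exists by smoothness. If $\val\phi=\emptyset$, let $\rho(\phi)$ be a new largest value $\infty$.

\begin{lemma}\label{lem:rank}
In a rational model, $\rho(\phi\vee\psi)=\min\{\rho(\phi),\rho(\psi)\}$. If $\rho(\psi)<\rho(\phi)$, then $\min\val{\phi\vee\psi}=\min\val\psi$.
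\end{lemma}
\begin{proof}
If $\rho(\psi)\le\rho(\phi)$, the extent $\val\psi^\rho$ contains $\val\phi$ and $\val\psi$. Hence $\val\psi\subseteq\val{\phi\vee\psi}\subseteq\val\psi^\rho$, which gives the first claim. If $\rho(\psi)<\rho(\phi)$, the same argument gives $\val\psi\subseteq\val{\phi\vee\psi}\subseteq\val\psi^\prec$, and the outer two sets have the same objects of least rank.\qed
\end{proof}

\begin{proposition}[Soundness]\label{prop:sound}
A context model of $T$ defines a $\CC$-relation over $T$. If the model is ordered (resp.\ compatible, rational), it defines a $\CCL$-relation (resp.\ $\CP$-relation, $\CR$-relation).
\end{proposition}
\begin{proof}
Reflexivity, (RW) and (And) are immediate. For (Eq), let $\phi\sim\psi$ and $a\in\min\val\psi\subseteq\val\phi$. Some $b\in\min\val\phi\subseteq\val\psi$ has $b\preceq a$, and so $b=a$. Thus $\min\val\psi\subseteq\min\val\phi$.

For (Loop), start from $a_0\in\min\val{\phi_0}$ and choose $a_{i+1}\in\min\val{\phi_{i+1}}$ with $a_{i+1}\preceq a_i$. Then $a_n\in\val{\phi_0}$, and $a_n\preceq a_0$ by transitivity. So $a_0=a_n\in\val{\phi_n}$.

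For (Or), let $\phi\nc\chi$, $\psi\nc\chi$ and $B=\val{(\phi\vee\psi)\wedge\chi}$. Then $B$ contains $\min\val\phi$ and $\min\val\psi$. By smoothness, the extent $B^\prec$ contains $\val\phi$ and $\val\psi$. Hence $B\subseteq\val{\phi\vee\psi}\subseteq B^\prec$, and so $\min\val{\phi\vee\psi}\subseteq B\subseteq\val\chi$.

In a rational model, $\alpha\vee\beta\nnc\beta$ implies $\rho(\alpha)\le\rho(\beta)$ by Lemma~\ref{lem:rank}. So the negative premises of either (RM1) or (RM2) give $\rho(\phi)\le\rho(\psi)$. Then $\rho(\phi)=\rho(\phi\vee\psi)$, whence $\min\val\phi\subseteq\min\val{\phi\vee\psi}$.\qed
\end{proof}

\subsection{Skeletons and Their Realization}

All our models come from one construction. Let $\Sigma\subseteq\Lang$ be closed under subformulas and contain $\bot$, $\top$ and the formulas occurring in $T$.

\begin{definition}
A \emph{$\Sigma$-skeleton} consists of a set $S$, an asymmetric relation $\prec$ on $S$, and sets $D_\phi\subseteq S$ for $\phi\in\Sigma$, such that the following hold whenever the formulas involved are in $\Sigma$.
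\begin{description}
\item[(S1)] $D_\top=S$, and $\phi\vdash_T\psi$ implies $D_\phi\subseteq D_\psi$.
\item[(S2)] $D_{\phi\wedge\psi}=D_\phi\cap D_\psi$.
\item[(S3)] $D_\phi$ has a minimum $m_\phi$.
\end{description}
It \emph{accepts} $\phi\nc\psi$ if $m_\phi\in D_\psi$. It is \emph{additive} if $(S,\preceq)$ is a semilattice with meet $\sqcap$ and greatest element $1$, and
\begin{description}
\item[(S4)] every $D_\phi$ is closed under $\sqcap$, $D_\bot=\{1\}$, and $m_{\phi\vee\psi}=m_\phi\sqcap m_\psi$.
\end{description}
Say that $t$ \emph{inherits from} $s$ if every $D_\phi$ containing $s$ contains $t$. An additive skeleton is \emph{layered} if there is a map $\rho$ from $S$ to a chain such that
\begin{description}
\item[(S5)] $\rho(s\sqcap t)=\min\{\rho(s),\rho(t)\}$, and $\rho(s)<\rho(t)$ implies $s\prec t$;
\item[(S6)] if $s\preceq t$ and $\rho(s)=\rho(t)$, then $t$ inherits from $s$.
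\end{description}
\end{definition}

A \emph{filter} of a semilattice is a non-empty upward closed set that is closed under $\sqcap$.

\begin{lemma}[Realization]\label{lem:real}
Let a $\Sigma$-skeleton be given. Assume that $\Sigma=\Lang$, or that the skeleton is additive and $\Sigma$ and $S$ are finite. Then there is a context model of $T$ with $|S|+|\Sigma|$ objects and no empty extent such that, for $\phi,\psi\in\Sigma$:
\begin{enumerate}
\item $\val\phi\subseteq\val\psi$ iff $\phi\vdash_T\psi$;
\item $\phi\nc\psi$ holds in the model iff the skeleton accepts it.
\end{enumerate}
If the skeleton is linearly ordered (resp.\ additive, layered), the model can be chosen linear (resp.\ ordered and compatible, rational).
\end{lemma}
\begin{proof}
Let $\Sigma^\bullet=\{\theta^\bullet\mid\theta\in\Sigma\}$ be a copy of $\Sigma$ disjoint from $S$, and let $A=S\cup\Sigma^\bullet$. Features are subsets of $A$, and $I$ is membership. We take the features
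\[E_\phi=D_\phi\cup\{\theta^\bullet\mid\theta\vdash_T\phi\}\qquad(\phi\in\Sigma).\]
In the additive and layered cases we also take $F_Y=Y\cup\Sigma^\bullet$ for every filter $Y$ of $S$. Put $V(p)=E_p$ for $p\in\Sigma$, and $V(p)=A$ otherwise. By (S1), and since $\phi^\bullet\in E_\phi$, we have $E_\phi\subseteq E_\psi$ iff $\phi\vdash_T\psi$.

We show by induction that $\val\phi=E_\phi$ for $\phi\in\Sigma$. We have $E_\top=A$. The non-empty set $E_\bot$ is contained in every feature, so it is the least extent. The case of $\wedge$ follows from (S2). For $\vee$, the extent $E_{\phi\vee\psi}$ contains $E_\phi\cup E_\psi$, and we must check that every feature containing $E_\phi\cup E_\psi$ contains $E_{\phi\vee\psi}$. If the feature is $E_\chi$, then $\phi\vdash_T\chi$ and $\psi\vdash_T\chi$, so $\phi\vee\psi\vdash_T\chi$. If it is $F_Y$, then $m_{\phi\vee\psi}=m_\phi\sqcap m_\psi\in Y$, so $D_{\phi\vee\psi}\subseteq Y$. This proves item~1, and hence that we have a model of $T$.

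Extend $\prec$ by putting $s\prec\theta^\bullet$ for all $s\in S$ and $\theta\in\Sigma$. In the linear case, also order $\Sigma^\bullet$ linearly. Then $m_\phi$ is the minimum of $E_\phi$. By asymmetry, $\min E_\phi=\{m_\phi\}$ and $E_\phi$ is smooth. This proves item~2. If $\Sigma\ne\Lang$, the remaining extents are smooth because $\prec$ is a finite partial order.

Let the skeleton be additive and let $B$ be an extent. The set $B\cap S$ contains $1$ and is closed under $\sqcap$, since this holds for every feature. So its upward closure $Y$ in $S$ is a filter, and $B^\prec=F_Y$. Thus the model is compatible.

If the skeleton is layered, we change the preference. Give all of $\Sigma^\bullet$ one new largest rank, and let $a\prec'b$ iff $\rho(a)<\rho(b)$. By (S5), $\rho$ is monotone on $S$. So $E_\phi$ is smooth for $\prec'$, and its minimal elements are the $s\in D_\phi$ with $\rho(s)=\rho(m_\phi)$. They include $m_\phi$ and all inherit from it by (S6), so item~2 still holds.

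Let $B$ and $Y$ be as before. If $s\in B\cap S$, $t\in S$, $s\preceq t$ and $\rho(s)=\rho(t)$, then $t\in B$, since this holds for every feature. Together with (S5), this gives $B^{\prec'}=F_Y$. Finally, $B^\rho=F_{Y'}$, where $Y'=\{t\in S\mid\rho(s)\le\rho(t)\text{ for some }s\in B\cap S\}$ is a filter by (S5). So the model is rational.\qed
\end{proof}

\subsection{Characterization of Cumulative, Loop-cumulative and Preferential Relations}

Let $\nc$ be a $\CC$-relation over $T$, and write $[\phi]$ for the $\sim$-class of $\phi$. The \emph{canonical skeleton} has $S=\Lang/{\sim}$ and $D_\psi=\{[\phi]\mid\phi\nc\psi\}$. As in \cite{KLM,DMSW}, we put $[\phi]\preceq[\psi]$ iff $\psi\nc\chi$ for some $\chi\in[\phi]$, and obtain $\prec$ by removing equality. These definitions are independent of representatives by (Eq).

\begin{lemma}\label{lem:canon}
The canonical skeleton is an $\Lang$-skeleton that accepts exactly $\nc$. If (Loop) holds, this remains true for some linear order extending $\prec$. If (Or) holds, the canonical skeleton is additive, with $[\phi]\sqcap[\psi]=[\phi\vee\psi]$, and $[\phi]\preceq[\psi]$ iff $\phi\vee\psi\nc\phi$.
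\end{lemma}
\begin{proof}
Reflexivity, (RW) and (And) give (S1) and (S2), and $m_\phi=[\phi]$ gives (S3) and the claim on acceptance. Suppose $s_0\succeq s_1\succeq\dots\succeq s_n\succeq s_0$. By the definition of $\preceq$ and (Eq), there are $\chi_i\in s_i$ with $\chi_0\nc\chi_1\nc\dots\nc\chi_n\nc\chi_0$. For $n=1$ this gives $s_0=s_1$, so $\prec$ is asymmetric. With (Loop), all $s_i$ are equal for every $n$. Then $\prec$ is acyclic and extends to a linear order, in which $m_\phi$ is still the minimum of $D_\phi$.

Assume (Or). By \eqref{eq:or}, $\sim$ is a congruence for $\vee$. So $\sqcap$ is a semilattice operation with neutral element $1=[\bot]$. If $\psi\nc\chi\sim\phi$, then $\phi\vee\psi\sim\chi\vee\psi\sim\chi\sim\phi$. Conversely, if $\phi\vee\psi\nc\phi$, then $\chi=\phi\vee\psi$ witnesses $[\phi]\preceq[\psi]$. So $\preceq$ is the order of this semilattice, and it has the stated description. Each $D_\chi$ is closed under $\sqcap$ by (Or). Finally, $\phi\nc\bot$ implies $\phi\sim\bot$, so $D_\bot=\{1\}$.\qed
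\end{proof}

The passage from an acyclicity postulate to a total order is familiar from belief revision in general logics \cite{DPW,FRS}.

\subsection{Characterization of Rational Relations}

The ranks in \cite{LM} are defined with negation. We recover them instead by decomposing the canonical semilattice into an ordinal sum. Two elements of one summand may be linked only by a long chain of comparisons. The point of the next proof is that (RM1) and (RM2) suffice for chains of any length.

\begin{lemma}\label{lem:layer}
The canonical skeleton of a $\CR$-relation is layered.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:canon}, the rules (RM1) and (RM2) say the following about $s,t,u\in S$.
\begin{description}
\item[(a)] If $u\not\preceq t$, then $t$ inherits from $t\sqcap u$.
\item[(b)] If $u\not\preceq t$ and $s\not\preceq u$, then $t$ inherits from $t\sqcap s$.
\end{description}
Call a filter $Y$ \emph{splitting} if $u\prec y$ for all $u\notin Y$ and $y\in Y$. Splitting filters form a chain under inclusion, since $u\in Y\setminus Y'$ and $u'\in Y'\setminus Y$ would give $u\prec u'\prec u$. A \emph{step} is a passage from some $t$ to $t\sqcap u$, where $u\not\preceq t$. Let $Y_t$ be the upward closure of the set of elements reachable from $t$ in finitely many steps, possibly zero.

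We claim that $Y_t$ is the least splitting filter containing $t$. If $u\not\preceq t'$ and $t''\preceq t'$, then $u\not\preceq t''$. So a sequence of steps from $t$ can be repeated, with the same elements $u$, from any element below $t$. Hence the meet of two elements reachable from $t$ is reachable from $t$, and $Y_t$ is a filter. If $u\notin Y_t$ and $t'$ is reachable, then $u\preceq t'$, since otherwise $t'\sqcap u$ would be reachable. So $Y_t$ is splitting. Finally, if a splitting filter contains $t'$ and $u\not\preceq t'$, then it contains $u$, and hence $t'\sqcap u$. This proves the claim.

Put $\rho(t)=Y_t$, ordering the splitting filters by reverse inclusion. The larger of $Y_s$ and $Y_t$ contains $s\sqcap t$, and $Y_{s\sqcap t}$ contains $s$ and $t$. So $Y_{s\sqcap t}=Y_s\cup Y_t$. If $Y_s\supsetneq Y_t$, then $s\notin Y_t$, and so $s\prec t$. This proves (S5).

For (S6), let $s\preceq t$ and $Y_s=Y_t$. As $s\in Y_t$, there are $t=t_0,\dots,t_k$ with $t_{i+1}=t_i\sqcap u_i$, $u_i\not\preceq t_i$ and $t_k\preceq s$. Let $i$ be the largest index with $s\preceq t_i$. Inheritance is transitive, so $t$ inherits from $t_i$ by (a). If $i=k$, then $t_i=s$ and we are done. If $i<k$, then $s\not\preceq u_i$ by the choice of $i$. By (b), $t_i$ inherits from $t_i\sqcap s=s$, and hence so does $t$.\qed
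\end{proof}

We can now state the main theorem.

\begin{theorem}[Representation]\label{thm:rep}
Let $T$ be a theory and $\nc$ a binary relation on $\Lang$.
\begin{enumerate}
\item $\nc$ is a $\CC$-relation over $T$ iff it is defined by a context model of $T$.
\item $\nc$ is a $\CCL$-relation over $T$ iff it is defined by an ordered context model of $T$, iff by a ranked one, iff by a linear one.
\item $\nc$ is a $\CP$-relation over $T$ iff it is defined by a compatible context model of $T$, iff by a compatible ordered one.
\item $\nc$ is a $\CR$-relation over $T$ iff it is defined by a rational context model of $T$.
\end{enumerate}
In each case the model can be chosen exact for $T$ and with countably many objects.
\end{theorem}
\begin{proof}
Linear models are ranked and ranked models are ordered, so Proposition~\ref{prop:sound} gives soundness. For the converses, apply Lemma~\ref{lem:real} with $\Sigma=\Lang$ to the skeletons of Lemmas~\ref{lem:canon} and~\ref{lem:layer}.\qed
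\end{proof}

\subsection{Typical Objects and Typical Features}

A preference on features defines a second relation: $\phi\nc_X\psi$ iff every minimal feature in the intent of $\psi$ is in the intent of $\phi$. Let $\phi^\partial$ result from $\phi$ by exchanging $\wedge$ with $\vee$ and $\top$ with $\bot$. For a set $R$ of pairs of formulas, let $R^\partial=\{(\psi^\partial,\phi^\partial)\mid(\phi,\psi)\in R\}$. Exchanging objects and features turns the intent of $\phi$ into the extent of $\phi^\partial$. So $(\nc_X)^\partial$ is the relation defined by the transposed model, and Theorem~\ref{thm:rep} applies to it. The two relations turn out to impose no constraints on each other beyond their common strict theory.

\begin{corollary}
Let $\mathbf Z_1,\mathbf Z_2\in\{\CC,\CCL,\CP,\CR\}$. Let $\nc_1$ be a $\mathbf Z_1$-relation over $T$, and let $(\nc_2)^\partial$ be a $\mathbf Z_2$-relation over $T^\partial$. Then some model, exact for $T$, carries a preference on objects defining $\nc_1$ and a preference on features defining $\nc_2$. These can be chosen of the kinds that Theorem~\ref{thm:rep} assigns to $\mathbf Z_1$ and, after transposition, to $\mathbf Z_2$.
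\end{corollary}
\begin{proof}
Let $(A_1,X_1,I_1)$ be the context constructed for $\nc_1$. Let $(A_2,X_2,I_2)$ be a disjoint copy of the transpose of the one constructed for $(\nc_2)^\partial$. Form their direct sum, with incidence $I_1\cup I_2\cup(A_1\times X_2)\cup(A_2\times X_1)$. Its extents are the unions $B_1\cup B_2$ of extents of the summands, and the intent of $B_1\cup B_2$ is the union of the two intents. Its concept lattice is therefore the product of the two lattices, and the componentwise valuation is exact for $T$.

Keep the preference on $A_1$ and place $A_2$ after $A_1$, as one new rank or, in the linear case, in a linear order. No $B_1$ is empty, so smoothness and the minimal objects of each formula are unchanged. Moreover $(B_1\cup B_2)^\prec=B_1^\prec\cup A_2$, and likewise for $(\cdot)^\rho$. So compatibility and rationality are preserved. Features are treated symmetrically, with $X_1$ placed after $X_2$.\qed
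\end{proof}

\section{Complexity of Entailment}\label{sec:ent}

In this section, the input consists of a finite theory $T$, a finite set $K$ of conditionals $\alpha\nc\beta$, and a \emph{query} $\phi\nc\psi$. Formulas are written as strings. The query is \emph{entailed in $\mathbf Z$} if it belongs to every $\mathbf Z$-relation over $T$ that contains $K$. By Theorem~\ref{thm:rep}, this is the same as truth in all models of $T$ and $K$ of the corresponding kind. Let $\Sigma$ consist of $\bot$, $\top$ and the subformulas of the input. By (F1), the restriction of $\vdash_T$ to $\Sigma$ is computable in polynomial time.

\subsection{Cumulative and Loop-cumulative Entailment}

\begin{proposition}\label{prop:cc}
Entailment in $\CC$ and in $\CCL$ is in \textsc{PTime}.
\end{proposition}
\begin{proof}
For a relation $R$ on $\Sigma$, put $c(\theta)=\bigwedge\{\chi\mid\theta R\chi\}$. Let $R$ be the least reflexive relation on $\Sigma$ that contains $K$, is closed under (Eq) (and (Loop), for $\CCL$), and satisfies $\theta R\chi$ whenever $c(\theta)\vdash_T\chi$. It is computable in polynomial time using (F1) and graph reachability, and all its pairs are entailed. It remains to find a relation of the system whose restriction to $\Sigma$ is $R$.

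Call $\theta\in\Sigma$ an \emph{anchor} of $\alpha\in\Lang$ if $c(\theta)\vdash_T\alpha\vdash_T\theta$. Two anchors $\theta,\theta'$ of $\alpha$ satisfy $\theta R\theta'R\theta$, so $c(\theta)=c(\theta')$. Let $\hat c(\alpha)$ be this common value, or $\alpha$ itself if there is no anchor. Define $\alpha\nc\beta$ iff $\hat c(\alpha)\vdash_T\beta$. This relation is reflexive and satisfies (RW) and (And). It restricts to $R$, since every $\theta\in\Sigma$ is its own anchor.

Let $\alpha_0\nc\dots\nc\alpha_n\nc\alpha_0$, with $n=1$ in the case of $\CC$. For (Eq) and (Loop), it suffices to show that all $\hat c(\alpha_i)$ are $\vdash_T$-equivalent. This is clear if no $\alpha_i$ has an anchor. Otherwise, choose an anchor $\theta_i$ for each $\alpha_i$ that has one. For cyclically consecutive such indices $i,j$, possibly equal, we have
\[c(\theta_i)\vdash_T\alpha_{i+1}\vdash_T\dots\vdash_T\alpha_j\vdash_T\theta_j.\]
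So the chosen anchors form an $R$-cycle, and $c$ takes the same value on all of them. The display then shows that $\theta_j$ is an anchor of each of $\alpha_{i+1},\dots,\alpha_j$. Hence $\hat c$ is constant on the cycle.\qed
\end{proof}

\subsection{Preferential Entailment}

Let $Q$ be a relation on $\Sigma$ containing the restriction of $\vdash_T$. A set $U\subseteq\Sigma$ is \emph{$Q$-closed} if it contains $\bot$, contains $\theta$ whenever $\theta Q\chi$ and $\chi\in U$, and contains $\theta\vee\chi\in\Sigma$ whenever $\theta,\chi\in U$. Write $\cl$ for the associated closure operator. The closed sets, ordered by \emph{reverse} inclusion, form a semilattice $S$ with $U\sqcap U'=\cl(U\cup U')$ and $1=\cl(\bot)$. Let $(D_\chi)_{\chi\in\Sigma}$ be the least family of subsets of $S$ such that:
\begin{description}
\item[(D1)] $\cl(\alpha)\in D_\beta$ if $\alpha=\beta$ or $\alpha\nc\beta$ is in $K$;
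\item[(D2)] each $D_\chi$ is closed under $\sqcap$;
\item[(D3)] $\theta\vdash_T\chi$ implies $D_\theta\subseteq D_\chi$;
\item[(D4)] $D_\theta\cap D_\chi\subseteq D_{\theta\wedge\chi}$ if $\theta\wedge\chi\in\Sigma$.
\end{description}
Start with $Q$ equal to $\vdash_T$ on $\Sigma$. In each \emph{round}, add to $Q$ all pairs $(\theta,\chi)$ such that $\theta$ lies in some member of $D_\chi$, and redefine $\cl$, $S$ and $D$ from the new $Q$. After at most $|\Sigma|^2$ rounds, $Q$ no longer changes.

\begin{lemma}\label{lem:cp}
The query is entailed in $\CP$ iff $\cl(\phi)\in D_\psi$ for the final $Q$.
\end{lemma}
\begin{proof}
Take a $\CP$-relation over $T$ containing $K$, and its canonical semilattice. We show that in every round $\theta Q\chi$ implies $[\chi]\preceq[\theta]$. This holds initially. Assume it for the current $Q$. For any $U\subseteq\Sigma$, the set $\{\theta\in\Sigma\mid[\bigvee U]\preceq[\theta]\}$ is closed and contains $U$. Hence $\bigvee\cl(U)\sim\bigvee U$. An induction on (D1)--(D4), using (Eq), (Or), (RW) and (And), now shows that
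\[U\in D_\chi\quad\text{implies}\quad\textstyle\bigvee U\nc\chi.\]
So $\theta\in U\in D_\chi$ gives $[\chi]\preceq[\bigvee U]\preceq[\theta]$, as needed for the next round. The display also shows that $\cl(\phi)\in D_\psi$ implies $\phi\nc\psi$.

Conversely, for the final $Q$ every member of $D_\chi$ is a subset of $\cl(\chi)$. So $m_\chi=\cl(\chi)$ is the minimum of $D_\chi$, and $D_\bot=\{1\}$. Each closed $U$ is the meet of the sets $\cl(\theta)\in D_\top$ with $\theta\in U$, so $D_\top=S$. Also $\cl(\theta\vee\chi)=\cl(\theta)\sqcap\cl(\chi)$. Thus we have a finite additive $\Sigma$-skeleton accepting $K$. If $\cl(\phi)\notin D_\psi$, Lemma~\ref{lem:real} gives a compatible model of $T$ and $K$ in which the query fails.\qed
\end{proof}

\begin{proposition}\label{prop:cpupper}
Entailment in $\CP$ is in \textsc{PSpace}. For $T=\emptyset$ it is in \textsc{PTime}.
\end{proposition}
\begin{proof}
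Fix $Q$. For a closed $U$, let $\Gamma(U)=\{\chi\mid U\in D_\chi\}$. This is the least subset of $\Sigma$ that is closed under $\vdash_T$ and under the conjunctions in $\Sigma$, contains the formulas prescribed for $U$ by (D1), and includes $\Gamma(U_1)\cap\Gamma(U_2)$ for all closed $U_1,U_2\subsetneq U$ with $U_1\sqcap U_2=U$. So $\Gamma(U)$ is computed by a recursion of depth at most $|\Sigma|$ that uses polynomial space on each level. By enumerating the closed sets, each round and the final test can be done in polynomial space.

Now let $T=\emptyset$. For $\chi\in\Sigma$, let $G_\chi$ consist of the sets $\cl(\alpha)$ with $\alpha\in\Sigma$ such that $\alpha\vdash_\emptyset\chi$, or $K$ contains some $\alpha\nc\beta$ with $\beta\vdash_\emptyset\chi$. Then $1\in G_\chi$, and $\theta\vdash_\emptyset\chi$ implies $G_\theta\subseteq G_\chi$. Write $\langle\cdot\rangle$ for closure under $\sqcap$, and define by recursion
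\[
D'_{\theta\wedge\chi}=D'_\theta\cap D'_\chi,\qquad
D'_{\theta\vee\chi}=\langle G_{\theta\vee\chi}\cup D'_\theta\cup D'_\chi\rangle,
\]
with $D'_\chi=\langle G_\chi\rangle$ for variables and constants.

We claim that $D'=D$. By induction, $G_\chi\subseteq D'_\chi\subseteq D_\chi$ and $D'_\chi$ is closed under $\sqcap$. So $D'$ satisfies (D1), (D2) and (D4). We check (D3) by induction on a derivation as in (F2), which involves only formulas of $\Sigma$. The axioms are covered by $G_\bot\subseteq G_\chi$ and $D'_\top=S$. The first three rules are immediate from the definition of $D'$. For the last, $D'_\chi$ contains $D'_{\theta_1}$ and $D'_{\theta_2}$ by induction, and it contains $G_{\theta_1\vee\theta_2}\subseteq G_\chi$. Hence it contains $D'_{\theta_1\vee\theta_2}$. This proves the claim.

It suffices to compute, for a closed $W$, the largest member of $D_\chi$ included in $W$. Indeed, $W=\Sigma$ gives the update of $Q$, and $W=\cl(\phi)$ gives the final test. Attach an unknown closed set $U_v\subseteq W$ to each node $v$ of the parse tree of $\chi$. Writing $\chi_v$ for the formula at $v$, impose the following inclusions:
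\begin{itemize}
\item $U_w\subseteq U_v$ for each child $w$ of $v$;
\item if $\chi_v$ is a conjunction, $U_v\subseteq U_w$ for both children $w$;
\item otherwise, $U_v\subseteq\cl\big(\bigcup\{G\in G_{\chi_v}\mid G\subseteq U_v\}\cup\bigcup_{w\text{ child of }v}U_w\big)$.
\end{itemize}
In any solution, $U_v\in D'_{\chi_v}$ by induction from the leaves. Conversely, each $U\in D'_\chi$ with $U\subseteq W$ is the root value of a solution, built from the root downwards. At a conjunction, pass the current set to both children. At a disjunction $\theta_1\vee\theta_2$, write the current set as a meet of generators, and pass to the $i$th child the meet of those taken from $D'_{\theta_i}$ (or $1$ if there are none).

All right-hand sides are closed sets that depend monotonically on the unknowns. Start with $U_v=W$ for all $v$. While some inclusion fails, replace its left side by the intersection of its two sides. Every solution stays included in the current assignment, and each $U_v$ shrinks at most $|\Sigma|$ times. So we reach the largest solution in polynomial time.\qed
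\end{proof}

The last step follows the idea of the maximal subteam algorithm for inclusion logic \cite{HKMV}. The lower bound also borrows from team semantics. For a finite set $N$, let $\mathcal U(N)$ be the lattice of all families of subsets of $N$ that contain $\emptyset$ and are closed under union. Its meet is intersection, and the join of $D$ and $D'$ is $\{U\cup U'\mid U\in D,\ U'\in D'\}$.

\begin{lemma}\label{lem:union}
Let $\chi\mapsto D_\chi$ be a homomorphism from $\Lang$ to $\mathcal U(N)$ that respects the sequents of $T$. Put $\alpha\nc\beta$ iff $\bigcup D_\alpha\in D_\beta$. Then $\nc$ is a $\CP$-relation over $T$.
\end{lemma}
\begin{proof}
The power set of $N$ under reverse inclusion, with the sets $D_\chi$, is an additive $\Lang$-skeleton with $m_\chi=\bigcup D_\chi$. Apply Lemma~\ref{lem:real} and Proposition~\ref{prop:sound}.\qed
\end{proof}

\begin{proposition}\label{prop:hard}
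Entailment in $\CP$ is \textsc{PSpace}-hard.
\end{proposition}
\begin{proof}
We reduce from the truth problem for quantified Boolean sentences $\Phi=\mathsf Q_1x_1\dots\mathsf Q_nx_n\,F$, where $F$ is a conjunction of clauses. This problem is \textsc{PSpace}-complete \cite{Pap}. Let $\Lambda=\{x_1,\bar x_1,\dots,x_n,\bar x_n\}$ be the set of literals. For $M\subseteq\Lambda$, let $f_n(M)$ say that $M$ meets every clause. Let $f_{i-1}(M)$ be the disjunction (if $\mathsf Q_i=\exists$) or the conjunction (if $\mathsf Q_i=\forall$) of $f_i(M\setminus\{x_i\})$ and $f_i(M\setminus\{\bar x_i\})$. Each $f_i$ is monotone in $M$, and $f_0(\Lambda)$ holds iff $\Phi$ is true.

Treat the $2n$ literals as distinct variables of $\Lang$, and take further variables $z$, $p_\ell$ for $\ell\in\Lambda$, and $q_0,\dots,q_n$. Put $\lambda=\bigvee\Lambda$ and $z_M=z\vee\bigvee M$. Define
\[
\gamma_n=\bigwedge_{C\text{ a clause}}\Big(\lambda\vee\bigvee_{\ell\in C}p_\ell\Big),\qquad
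\delta_\ell=\lambda\vee\big(q_i\wedge z_{\Lambda\setminus\{\ell\}}\big)\quad(\ell\in\{x_i,\bar x_i\}).
\]
Let $\gamma_{i-1}$ be $\delta_{x_i}\vee\delta_{\bar x_i}$ if $\mathsf Q_i=\exists$, and $\delta_{x_i}\wedge\delta_{\bar x_i}$ if $\mathsf Q_i=\forall$. The instance, which has polynomial size, is
\[
T=\{\gamma_i\vdash q_i\mid0\le i\le n\},\qquad K=\{z\vee\ell\nc p_\ell\mid\ell\in\Lambda\},
\]
with query $z_\Lambda\nc q_0$.

Take a $\CP$-relation over $T$ containing $K$. We show by downward induction on $i$ that $f_i(M)$ implies $z_M\nc\gamma_i$, and hence $z_M\nc q_i$. Note that $\bigvee M\nc\lambda$. If $\ell\in M$, then \eqref{eq:or} and $z\vee\ell\nc p_\ell$ give $z_M\nc\lambda\vee p_\ell$. With (RW) and (And), this settles $i=n$. For the step, let $\ell\in\{x_i,\bar x_i\}$ and assume $f_i(M\setminus\{\ell\})$. By induction and (And), $z_{M\setminus\{\ell\}}\nc q_i\wedge z_{\Lambda\setminus\{\ell\}}$. By \eqref{eq:or}, $z_M\nc\delta_\ell$. The claim for $i-1$ follows by (RW) or (And). So the query is entailed if $\Phi$ is true.

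For the converse, interpret $\Lang$ in $\mathcal U(\Lambda\cup\{z\})$ by
\[
D_z=\{\emptyset,\{z\}\},\qquad D_\ell=\{\emptyset,\{\ell\}\},\qquad D_{p_\ell}=\{\emptyset,\{z,\ell\}\},
\]
and $D_{q_i}=D_{\gamma_i}$ for $i=n,\dots,0$ in turn. Other variables are interpreted arbitrarily. Lemma~\ref{lem:union} gives a $\CP$-relation over $T$, and it contains $K$. We show by downward induction that $\{z\}\cup M\in D_{\gamma_i}$ implies $f_i(M)$.

No member of $D_\lambda$ contains $z$. So a member of $D_{\gamma_n}$ that contains $z$ includes, for every clause $C$, a set $\{z,\ell\}$ with $\ell\in C$. This settles $i=n$. Next let $\{z\}\cup M\in D_{\delta_\ell}$ with $\ell\in\{x_i,\bar x_i\}$. Then $\{z\}\cup M'\in D_{q_i}$ for some $M'\subseteq M\setminus\{\ell\}$. By induction and monotonicity, $f_i(M\setminus\{\ell\})$ holds. This settles the step for $\forall$. For $\exists$, a member of $D_{\gamma_{i-1}}$ containing $z$ includes a member of $D_{\delta_{x_i}}$ or $D_{\delta_{\bar x_i}}$ containing $z$, and monotonicity applies again.

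If the query is entailed, then $\{z\}\cup\Lambda\in D_{q_0}=D_{\gamma_0}$, and so $\Phi$ is true.\qed
\end{proof}

\subsection{Rational Entailment}

For $\CR$ we adapt the idea of the exceptionality sequence of \cite{LM}. Call $J\subseteq\Sigma$ an \emph{ideal} if it is $Q$-closed for $Q$ equal to $\vdash_T$ on $\Sigma$. For an ideal $J$ and a set $H$ of conditionals over $\Sigma$, let $\Rightarrow^H_J$ be the least relation ${\Rightarrow}\subseteq J\times\Sigma$ such that, for $\theta,\theta'\in J$ and $\chi,\chi'\in\Sigma$:
\begin{description}
\item[(R1)] $\theta\Rightarrow\theta$, and $\theta\Rightarrow\chi$ if $\theta\nc\chi$ is in $H$;
\item[(R2)] if $\theta\Rightarrow\chi$, and either $\chi\vdash_T\chi'$ or $\chi\Rightarrow\chi'$, then $\theta\Rightarrow\chi'$;
\item[(R3)] if $\theta\Rightarrow\chi$, $\theta\Rightarrow\chi'$ and $\chi\wedge\chi'\in\Sigma$, then $\theta\Rightarrow\chi\wedge\chi'$;
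\item[(R4)] if $\theta\Rightarrow\chi$, $\theta'\Rightarrow\chi$ and $\theta\vee\theta'\in\Sigma$, then $\theta\vee\theta'\Rightarrow\chi$.
\end{description}
Then $N_H(J)=\{\theta\in J\mid\theta\Rightarrow^H_J\bot\}$ is an ideal included in $J$. Put $H=K\cup\{\phi\nc\bot\}$, $J_0=\Sigma$ and $J_{i+1}=N_H(J_i)$, stopping at the first $k$ with $N_H(J_k)=J_k$. All these ideals contain $\phi$.

\begin{proposition}\label{prop:cr}
The query is entailed in $\CR$ iff $\phi\Rightarrow^K_{J_k}\psi$. Hence entailment in $\CR$ is in \textsc{PTime}.
\end{proposition}
\begin{proof}
The time bound follows from the equivalence, since $k\le|\Sigma|$ and each relation $\Rightarrow$ is obtained by adding at most $|\Sigma|^2$ pairs.

Suppose $\phi\Rightarrow^K_{J_k}\psi$, and take a rational model of $T$ and $K$. We may assume $\val\phi\ne\emptyset$. Let $r=\min\{\rho(\theta)\mid\theta\in J_k\}$, so that $r\ne\infty$. Let $\chi^r$ be the set of objects of rank $r$ in $\val\chi$. For $\theta\in J_k$, the set $\theta^r$ is either empty or equal to $\min\val\theta$. So the relation $\theta^r\subseteq\chi^r$ on $J_k\times\Sigma$ satisfies (R1) for $K$, and clearly (R2) and (R3). It also satisfies (R4). If $\theta^r$ and $(\theta')^r$ are both non-empty, this is (Or). Otherwise $(\theta\vee\theta')^r=\theta^r\cup(\theta')^r$ by Lemma~\ref{lem:rank}. Hence $\phi^r\subseteq\psi^r$.

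If $\phi^r$ were empty, this relation would satisfy (R1) for $H$ as well. Since $N_H(J_k)=J_k$, we would get $\theta^r\subseteq\bot^r\subseteq\phi^r=\emptyset$ for all $\theta\in J_k$, contrary to the choice of $r$. So $\min\val\phi=\phi^r\subseteq\val\psi$. By Theorem~\ref{thm:rep}, the query is entailed.

Now suppose $\phi\not\Rightarrow^K_{J_k}\psi$. Continue the sequence by $J_{i+1}=N_K(J_i)$ for $i\ge k$, until $J_{e+1}=J_e$ for some $e\ge k$. Let $\Rightarrow_i$ be $\Rightarrow^H_{J_i}$ for $i<k$, and $\Rightarrow^K_{J_i}$ for $k\le i\le e$. For $\theta\in J_i$, put $C_i(\theta)=\{\chi\mid\theta\Rightarrow_i\chi\}$. Then $\theta\in J_{i+1}$ iff $C_i(\theta)=\Sigma$. For $\theta\in\Sigma$, let $\rho(\theta)$ be the largest $i\le e$ with $\theta\in J_i$.

Let $S$ consist of the pairs $(i,F)$, where $F$ is the intersection of a non-empty family of sets $C_i(\theta)$ with $\rho(\theta)=i$. Put $(i,F)\preceq(j,F')$ iff $i<j$, or $i=j$ and $F\subseteq F'$. This is a semilattice, in which $(i,F)\sqcap(i,F')=(i,F\cap F')$ and $1=(e,\Sigma)$. Put $\rho(i,F)=i$ and $D_\chi=\{(i,F)\mid\chi\in F\}$. Conditions (S1) and (S2) follow from (R1)--(R3). Closure of $D_\chi$ under $\sqcap$, (S5) and (S6) are immediate.

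We check that $m_\chi=(\rho(\chi),C_{\rho(\chi)}(\chi))\in D_\chi$ is the minimum of $D_\chi$. Let $\rho(\theta)=i$ and $\theta\Rightarrow_i\chi$. If $\rho(\chi)>i$, then $i<e$ and $\chi\Rightarrow_i\bot$, so $\theta\in J_{i+1}$, which is impossible. If $\rho(\chi)=i$, then $C_i(\chi)\subseteq C_i(\theta)$ by (R2). So $m_\chi\preceq(i,C_i(\theta))$, and every element of $D_\chi$ is a meet of such pairs. This proves (S3). As $m_\bot=1$, we also have $D_\bot=\{1\}$.

For $\theta\vee\theta'\in\Sigma$, the rank $i=\rho(\theta\vee\theta')$ is $\min\{\rho(\theta),\rho(\theta')\}$, because all $J_j$ are ideals. By (R1), (R2) and (R4), $C_i(\theta\vee\theta')=C_i(\theta)\cap C_i(\theta')$. A disjunct of rank greater than $i$ contributes $\Sigma$ to this intersection. Hence $m_{\theta\vee\theta'}=m_\theta\sqcap m_{\theta'}$.

We have built a finite layered $\Sigma$-skeleton, which accepts $K$ by (R1). Since $\psi\notin C_k(\phi)$, we have $\rho(\phi)=k$ and $m_\phi\notin D_\psi$. Lemma~\ref{lem:real} gives a rational model of $T$ and $K$ in which the query fails.\qed
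\end{proof}

\begin{theorem}\label{thm:complexity}
For finite $T$ and $K$, entailment is \textsc{PTime}-complete in $\CC$, $\CCL$ and $\CR$, and \textsc{PSpace}-complete in $\CP$. For $T=\emptyset$, it is \textsc{PTime}-complete in all four systems.
\end{theorem}
\begin{proof}
By Propositions~\ref{prop:cc}--\ref{prop:cr}, only \textsc{PTime}-hardness for $T=\emptyset$ remains. Deciding whether an atom $p$ follows from a set of definite Horn clauses is \textsc{PTime}-complete under logarithmic space reductions \cite{DEGV}. For each clause with body $B$ and head $q$, put $\bigwedge B\nc q$ into $K$, and ask for $\top\nc p$. If $\top\nc b$ for all $b\in B$, then $\top\sim\bigwedge B$, and so $\top\nc q$ by (Eq). Hence the query is entailed in $\CC$ if $p$ follows from the clauses. Otherwise, consider classical consequence modulo the clauses. It satisfies the rules of all four systems and contains $K$, but it does not contain the query.\qed
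\end{proof}

\section{Examples}\label{sec:ex}

In this section, we illustrate compatibility and show two ways in which rational reasoning on concepts departs from the classical case.

\begin{example}
Take four objects $1\prec2\prec3\prec4$ and two features, with extents $V(p)=\{2,3\}$ and $V(q)=\{2,4\}$. Then $p\nc p\wedge q$ and $q\nc p\wedge q$. The join of $p$ and $q$ contains all four objects, so $p\vee q\nnc p\wedge q$. Thus (Or) fails in a linear model. The set $\val{p\wedge q}^\prec=\{2,3,4\}$ is not an extent. Adding it as a third feature makes the model rational.
\end{example}

\begin{example}\label{ex:rm2}
The rule (RM2) does not follow from $\CP$ and (RM1). Take the six-element lattice whose order is generated by $0<a,b<d<1$ and $0<e<1$. Let $f(d)=b$, and $f(x)=x$ otherwise. Put $x\nc y$ iff $f(x)\le y$, and transfer this relation to $\Lang$ along a surjective homomorphism. The only pair in $\nc$ that is not in $\le$ is $d\nc b$.

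Reflexivity, (RW) and (And) are clear. The only distinct equivalent elements are $b$ and $d$, so (Eq) holds. The rule (Or) follows from $f(x\vee y)\le f(x)\vee f(y)$. This inequality is trivial if $x,y\ne d$. For $x=d$, its left side is $b$ if $y\le d$, and its right side is $1$ otherwise. If $x\vee y\nc w$ and $x\nnc w$, then $x\vee y=d$, $w=b$ and $x=a$. So $y\in\{b,d\}$ and $x\vee y\nc y$, which proves (RM1). However, $a\vee e\nnc e$, $e\vee b\nnc b$ and $a\vee b\nc b$, while $a\nnc b$. So (RM2) fails.
\end{example}

\begin{example}
Let $T=\emptyset$ and $K=\{a\vee b\nc p,\ a\vee c\nc q\}$, for distinct variables $a,b,c,p,q$. Consider the query
\[a\vee b\vee c\nc(p\wedge q)\vee b\vee c.\]
It is entailed in $\CR$. If $a\vee b\nc b$ or $a\vee c\nc c$, it follows from \eqref{eq:or} and (RW). Otherwise (RM1) gives $a\nc p$ and $a\nc q$, and it follows from (And) and \eqref{eq:or}.

It is not entailed in $\CP$. In $\mathcal U(\{a,b,c\})$, put $D_x=\{\emptyset,\{x\}\}$ for $x\in\{a,b,c\}$, $D_p=\{\emptyset,\{a,b\}\}$ and $D_q=\{\emptyset,\{a,c\}\}$. The relation of Lemma~\ref{lem:union} contains $K$. Since $D_{p\wedge q}=\{\emptyset\}$, no member of $D_{(p\wedge q)\vee b\vee c}$ contains $a$, and the query fails. So the coincidence of preferential and ranked entailment proved in \cite{LM} does not carry over to $\CP$ and $\CR$.
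\end{example}

\section{Conclusion and Future Works}\label{sec:concl}

We have represented cumulative, loop-cumulative, preferential and rational reasoning on concepts by preferences on a single formal context, and determined the complexity of entailment for each system. A ranking alone validates nothing beyond $\CCL$. The stronger rules arise when typicality is itself expressible by concepts.

Several questions remain. One is to axiomatize, by rules without negative premises, the intersections of $\CR$-relations. Another is the complexity of entailment when the context is given and only the preference may vary, since our constructions add objects and features freely. Finally, the sequence of ideals in Proposition~\ref{prop:cr}, computed with $K$ alone, suggests a rational closure for concepts, which could be compared with the Boolean one of \cite{CLMO}.

\end{document}
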